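# FedPace: The Optimal Latency of Federated Learning over Heterogeneous Mobile Devices with Finite Data and Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**—Overlapping and participant selection shorten federated learning (FL) on mobile devices, but their limits are unknown. Existing latency lower bounds give each device an endless supply of fresh samples, whereas a real device stores limited data and runs many epochs over it. We determine the minimax latency of smooth nonconvex FL for every choice of computing times, upload times, data collection rates, buffer sizes and number of simultaneous participants. The answer is an explicit formula, tight up to a constant in time and one logarithm in accuracy. It is attained by FedPace, which ranks devices by a closed-form utility and lets them bank samples while they wait. The lower bound covers all randomized protocols that learn from stochastic gradients, with arbitrary overlapping and arbitrary reuse of stored samples. Its proof hides in every stochastic gradient a watermark naming the samples that led to it. The formula shows that computing ahead on stale models cannot improve the worst-case order of the latency, that banking samples can, and that the memory this takes is linear in the staleness.

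## I. Introduction

FL increasingly runs on phones and embedded boards, where uploads are slow and devices are far from equal. Two remedies are widely used. Overlapping, as in delayed gradient averaging (DGA) [2], keeps a device working while it transmits. Participant selection (PS), as in Oort [3], favors devices that are fast and hold useful data.

Geng et al. combined the two in FedEx [1]. They observed that the memory used by overlapping grows linearly with staleness. They responded with a staleness ceiling, an overlapping aware PS utility, and a trigger that postpones overlapping. Their experiments raise three questions. Which devices should be selected? How much can overlapping save? Is its memory cost inherent, or the fault of one protocol?

Answering these questions requires a lower bound over all protocols. Sharp bounds are known when every gradient comes from a fresh sample [4], [5]. In that model the amount of data on a device is irrelevant and memory has no use, so the tradeoffs faced by Oort and FedEx do not arise. With finite data, a lower bound must also rule out the most common practice in FL, which is to reuse the same samples.

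In this paper, we prove such a lower bound and match it with FedPace, a protocol that runs **fed**erated learning at the best **pace** the devices can sustain. Our contributions are as follows.

- We give a formula for the minimax latency of every heterogeneous fleet (Theorems 1 and 2). It applies when the local gradients differ from the global one by at most the target accuracy.
- We derive from it a PS utility that is optimal in the same sense. The utility of a device does not depend on the other devices.
- We introduce a watermarking argument that extracts, from any successful run, a long causal chain of distinct samples. This is what allows the lower bound to cover multiple epochs.
- We identify the memory needed to hide an upload. It is linear in the staleness, and it jumps by the number of participants once an upload outlasts one model update.

## II. Background and Motivations

### A. FL on Mobile Devices

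A server and $N$ devices seek a model $\hat w\in\mathbb R^d$ at which the population loss $F=\sum_n\pi_nF_n$ has a small gradient. All samples are independent. Those of device $n$ have distribution $\mathcal D_n$ and never leave the device. An *evaluation* takes a model $w$ and a stored sample $z$ and returns a stochastic gradient $g(w;z)$. Samples are accessed only through evaluations.

**Assumption 1** (Smoothness). $\nabla F$ is $L$-Lipschitz and $F(0)-\inf F\le\Delta$.

**Assumption 2** (Bounded variance). For every fixed $w$ and $z\sim\mathcal D_n$, we have $\mathbb E\,g(w;z)=\nabla F_n(w)$ and $\mathbb E\|g(w;z)-\nabla F_n(w)\|^2\le\sigma^2$.

**Assumption 3** (Data heterogeneity). $\|\nabla F_n(w)-\nabla F(w)\|\le\zeta$ for all $n$ and $w$.

Device $n$ is described by four numbers.

| Symbol | Description |
|---|---|
| $t_n>0$ | Time for one evaluation |
| $c_n>0$ | Time for one upload, whatever its size |
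| $m_n\in\{1,2,\dots\}$ | Number of sample slots in the buffer, all filled at time 0 |
| $a_n\in[0,\infty]$ | Time to collect one new sample into a free slot |

A device can evaluate, upload and collect simultaneously, doing one of each at a time. Collection stands for any work that does not depend on the model, such as sensing or running a frozen backbone. A fixed dataset has $a_n=\infty$, and the classical fresh-sample model has $a_n=0$. We use $x/0=\infty$ and $x/\infty=0$.

A *protocol* is any randomized strategy that respects the following flow of information.

- An upload delivers every evaluation that its sender had finished when the upload began. The *view* of the server consists of everything delivered so far.
- The server decides from its view who uploads and when, with at most $P$ uploads in progress at once. It also outputs $\hat w$.
- Downloads are instantaneous. The view of a device is the server's view together with its own finished evaluations. From this view, the device decides what to evaluate, collect and discard.

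Query points are arbitrary, and a stored sample may be evaluated any number of times. Storing gradients and model copies is free. Local steps, delayed corrections, control variates and asynchronous updates are therefore all allowed.

Up to constant factors and rounding, the number of distinct samples that device $n$ can process in time $x$ is

$$s_n(x)=\min\Big\{\frac{x}{t_n},\ \max\Big\{m_n,\frac{x}{a_n}\Big\}\Big\}.\tag{1}$$

### B. Limitations of SOTA Latency Bounds

The lower bounds of [4], [5] build on the instance of Arjevani et al. [6], in which a rare sample is informative and all others are not. A device that can keep one informative sample solves this instance alone. Arjevani et al. also treat algorithms that reuse random seeds, but their bound counts evaluations rather than distinct samples. It does not exclude a fast device that cycles through a small buffer and never needs its peers.

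### C. Challenges in Bounding Sample Reuse

Firstly, *the gradient map has no state*. It must be unbiased at every fixed model, so it cannot simply remember that a sample has been used. Secondly, *a protocol may disguise reuse* by passing a model through other samples or devices. Thirdly, *cross-validation is legitimate*: a sample is fresh for any model computed without it, and a protocol can maintain many such models.

Our watermarks address the first two challenges by making each model carry its own history. A random coloring of the samples addresses the third, at the cost of one logarithm.

## III. FedPace Design

### A. FedPace Overview

FedPace performs $R$ steps of minibatch SGD, each with at least $B$ unused samples. A device can take part in two ways. In *pool mode*, it contributes part of a batch and the server makes the step. In *relay mode*, it takes the model, makes several whole steps, and uploads the result. The design consists of a PS utility and an update rule. Appendix A lists the procedure.

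### B. Memory Aware PS Utility Function

We call the time per SGD step the *pace*. The paces at which device $n$ becomes useful in the two modes are

$$\theta_n^{\rm pool}=\max\Big\{c_n,\ t_n,\ \sqrt{\tfrac{Bc_nt_n}{P}},\ \min\Big\{\tfrac{Bc_n}{Pm_n},\sqrt{\tfrac{Bc_na_n}{P}}\Big\}\Big\},$$

$$\theta_n^{\rm relay}=\max\Big\{\tfrac{c_n}{R},\ Bt_n,\ \min\Big\{\tfrac{Bc_n}{m_n},Ba_n\Big\}\Big\}.$$

By (1), these definitions are equivalent to

$$\theta\ge\theta_n^{\rm pool}\iff\theta\ge\max\{c_n,t_n\}\ \text{ and }\ \theta s_n(\theta)\ge Bc_n/P,\tag{2}$$

$$\theta\ge\theta_n^{\rm relay}\iff R\theta\ge c_n\ \text{ and }\ \theta s_n(c_n)\ge Bc_n.\tag{3}$$

Condition (2) says that the device answers within one step and brings enough samples to justify its share of the uplink. Condition (3) says that it can make enough steps alone to pay for its upload.

Let $\theta_n=\min\{\theta_n^{\rm pool},\theta_n^{\rm relay}\}$. The *utility* of device $n$ is $1/\theta_n$, and the device is *eligible* at pace $\theta$ if $\theta_n\le\theta$. FedPace admits devices in order of utility until they can supply the whole run. This defines

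$$\boxed{\;T(R,B)=R\cdot\min\Big\{\theta>0:\ \sum_{n:\,\theta_n\le\theta}s_n(R\theta)\ge 8RB\Big\},\;}\tag{4}$$

with $T(R,B)=\infty$ if no such $\theta$ exists. The sum is nondecreasing and right-continuous in $\theta$.

### C. Model Updates with Banked Samples

Let $\theta$ attain (4). When $c_n\le\theta$, condition (3) implies (2). So eligible devices with $c_n\le\theta$ satisfy (2), and those with $c_n>\theta$ satisfy (3). One of these two groups has

$$\sum_ns_n(R\theta)\ge4RB.\tag{5}$$

FedPace selects that group, using pool mode for the first and relay mode for the second.

A selected device discards each sample after one evaluation and collects whenever a slot is free. It works in *packets* of $k_n$ samples, where

$$k_n=\min\{B,\lfloor s_n(\theta)\rfloor\}\ \text{ in pool mode},\qquad k_n=B\lfloor c_n/\theta\rfloor\ \text{ in relay mode}.\tag{6}$$

Put $\tau_n=\max\{\theta,c_n\}$. The device is *ready* if it holds $k_n$ unused samples, or if $k_na_n\le\tau_n$, in which case it can collect a packet as it goes. The server calls only ready devices. Besides its samples, a device stores $O(1)$ model-sized vectors.

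## IV. Main Results & Analysis

### A. Optimality in FL Training Latency

**Theorem 1.** *Let $R,B$ be positive integers with $T(R,B)<\infty$. Under Assumptions 1–3, FedPace stops by time $28\,T(R,B)$ and*

$$\mathbb E\|\nabla F(\hat w)\|^2\le\frac{2L\Delta}{R}+\frac{\sigma^2}{B}+\zeta^2 .$$

**Theorem 2.** *There is an absolute constant $C$ with the following property. Fix any fleet, any $L,\Delta,\sigma>0$, positive integers $R,B$, and a time $0<T<T(R,B)$. Let $Q=3+\lfloor\sum_nT/t_n\rfloor$. There is a dimension $d$, polynomial in $Q,R,N$, such that every protocol stopping by time $T$ has an instance satisfying Assumptions 1–3 with $\zeta=0$ on which, with probability at least $1/2$,*

$$\|\nabla F(\hat w)\|^2\ge\frac1C\min\Big\{\frac{L\Delta}{R},\ \frac{\sigma^2}{B\ln Q}\Big\}.$$

*If $a_n\le t_n$ for all $n$, the factor $\ln Q$ can be dropped.*

Choosing $R$ and $B$ to balance the two terms gives the minimax latency.

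**Corollary 1.** *Let $\zeta^2\le\varepsilon^2\le\min\{L\Delta,\sigma^2\}$ and*

$$T_\varepsilon=T\big(\lceil L\Delta/\varepsilon^2\rceil,\lceil\sigma^2/\varepsilon^2\rceil\big).$$

*Time $28T_\varepsilon$ suffices for $\mathbb E\|\nabla F(\hat w)\|^2\le4\varepsilon^2$. In any time $T<T_\varepsilon$, no protocol can guarantee less than $\varepsilon^2/(4C\ln Q)$.*

Assumption 2 does not require $g$ to be the gradient of a per-sample loss. For finite-precision protocols, adding this requirement changes nothing.

**Proposition 1.** *Fix any $\rho>0$. For protocols whose evaluation points lie in $\rho\mathbb Z^d$, Theorem 2 holds with $g(w;z)=\nabla f(w;z)$ for infinitely differentiable losses $f(\cdot;z)$, even if evaluations also return $f(w;z)$. Neither $C$ nor $d$ depends on $\rho$.*

### B. Impacts of Overlapping

Suppose data are plentiful, meaning $a_n\le t_n$ for all $n$. Then $s_n(x)=x/t_n$ and

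$$\theta_n=\min\Big\{\max\Big\{c_n,t_n,\sqrt{Bc_nt_n/P}\Big\},\ \max\{c_n/R,Bt_n\}\Big\}.$$

Memory has left the formula, and Theorems 1 and 2 match up to constants. FedPace never evaluates a gradient at a stale model. Hence computing ahead, with any ceiling and any number of stored corrections, can improve worst-case time and accuracy only by constant factors.

### C. Impacts of Finite Local Data

With fixed datasets, $s_n(T)=\min\{T/t_n,m_n\}$. Selecting only the fastest devices is then insufficient. The server has to descend the utility ranking until the admitted devices can process about $RB\approx L\Delta\sigma^2/\varepsilon^4$ distinct samples. In the worst case, extra epochs on fast devices can replace this data only up to a logarithmic factor. This gives a precise form to the tradeoff between statistical and system utility in [1], [3].

### D. Analysis of the Staleness Ceiling and Trigger

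Overlapping matters more when collection is the bottleneck.

**Corollary 2.** *Take $N>8$ identical devices with parameters $t,c,m,a$, where $0<a<\infty$, $t\le a/N$ and $Nm\le RB$. Let $\theta_0=8Ba/N$, and suppose the staleness $S=c/\theta_0$ is at most $R$. Then $T(R,B)\ge R\theta_0$, with equality exactly when*

$$m\ge\begin{cases}1,&S\le\min\{1,8P/N\},\\ BS/P,&8P/N<S\le1,\\ BS,&S>1.\end{cases}$$

*Proof.* The inequality $Ns_n(R\theta)\ge8RB$ holds exactly when $\theta\ge\theta_0$, so $T(R,B)=R\max\{\theta_0,\theta_n\}$. Note that $Bt\le\theta_0<Ba$. If $S\le1$, eligibility at $\theta_0$ is condition (2), which reduces to $\max\{m,8B/N\}\ge BS/P$. If $S>1$, it is condition (3), which reduces to $m\ge BS$. ∎

Here $R\theta_0$ is the latency with instantaneous uploads. Up to the gap between Theorems 1 and 2, three conclusions follow.

- *Linear memory is inherent.* Hiding a staleness $S>1$ takes $BS$ stored samples. A buffer of size $m\ge B$ therefore supports a staleness ceiling of $m/B$.
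- *The gain from banking is unbounded.* Let $c=Ba$ and let $R$ be large. Then $m=1$ gives $\theta_n\ge Ba$, while $m=\lceil BS\rceil$ gives the pace $8Ba/N$.
- *There is an accuracy trigger.* With $B=\sigma^2/\varepsilon^2$, we have $S\le1$ exactly when $\varepsilon^2\le8\sigma^2a/(Nc)$. At that accuracy, the memory needed to hide uploads falls by at least a factor $P$, or to a single slot.

## V. Conclusion

We characterized the latency of nonconvex FL under computing, wireless, data supply and memory heterogeneity, and attained it with an explicit PS utility. Several cases remain open. We do not know whether the logarithm is necessary, and we do not characterize the regime $\zeta\gg\varepsilon$. The losses in Proposition 1 are not uniformly $L$-smooth, so stronger per-sample assumptions may permit faster training. The same is true of low dimension and of links on which shorter messages arrive sooner.

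## Appendix A: FedPace Algorithm

**Algorithm 1: FedPace Procedure**

1. Compute $\theta$ from (4), select a group satisfying (5), and set the packet sizes by (6). Let $w^0=0$.
2. **On mobile devices:** collect whenever a slot is free, and discard each sample after evaluating it.
3. **On the server, in pool mode:** work in rounds of length $7\theta$. At the start of a round, call ready devices, each at most once, until the current batch would reach $B$ samples or none is left. Each called device evaluates one packet at the current model and uploads the sum. If the batch now has at least $B$ samples, make a step. Otherwise keep the model and the partial batch for the next round.
4. **On the server, in relay mode:** whenever no device holds the model, pass it to any ready device. That device makes $\lfloor c_n/\theta\rfloor$ steps with batches of size $B$ and uploads.
5. A step is $w^{i+1}=w^i-\bar g^i/L$, where $\bar g^i$ is the batch average. Stop after $R$ steps.
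6. **Return** $w^i$ for an index $i$ drawn in advance, uniformly from $\{0,\dots,R-1\}$. A device that computes this iterate includes it in its upload.

## Appendix B: Theoretical Analysis

### A. Preliminaries

We use two properties of (1) throughout. First, $s_n(x)$ is nondecreasing and $s_n(x)/x$ is nonincreasing. Second, the evaluations that device $n$ performs inside an interval of length $x$ use at most $2s_n(x)$ distinct samples. Indeed, there are at most $x/t_n$ such evaluations. Each sample either occupied a slot when the interval began, counting a collection in progress, or was collected entirely within the interval.

For $x\in\mathbb R^J$, let $\operatorname{prog}_\alpha(x)$ be the largest $j$ with $|x_j|>\alpha$, or $0$ if there is none.

**Lemma 1** (Chain function [7]; see [6, Lemma 2]). *For every $J$ there is an infinitely differentiable $H:\mathbb R^J\to\mathbb R$ such that:*

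1. *$H(0)-\inf H\le12J$, $\nabla H$ is $152$-Lipschitz, and $\|\nabla H\|_\infty\le23$;*
2. *$\partial_jH(x)=0$ for $j>\operatorname{prog}_{1/2}(x)+1$;*
3. *if $j=\operatorname{prog}_1(x)+1\le J$, then $|\partial_jH(x)|>1$.*

The next lemma uses standard Gaussian conditioning, as in [8].

**Lemma 2** (Two-sided queries). *Let $G\in\mathbb R^{D\times\mathcal I}$ have independent $\mathcal N(0,1/D)$ entries. An algorithm adaptively makes left queries $y\mapsto G^\top y$ and right queries $h\mapsto Gh$, with at most $k$ left queries. Except with probability $2k|\mathcal I|e^{-D\eta^2/2}$, every left query $y$ satisfies*

$$|\langle y,G\lambda\rangle|\le\eta\sqrt k\,\|y\|\,\|\lambda\|_1$$

*for all $\lambda$ orthogonal to the right queries that precede it.*

*Proof.* Let $\mathcal Y$ and $\mathcal H$ be the spans of the left and right queries so far. In orthonormal bases adapted to these subspaces, the answers reveal only entries outside the block $\mathcal Y^\perp\times\mathcal H^\perp$. By rotation invariance and induction, this block still has independent $\mathcal N(0,1/D)$ entries given the past.

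Orthonormalize the left queries in order to obtain $u_1,u_2,\dots$. Let $\gamma_i$ be the projection of $G^\top u_i$ onto $\mathcal H^\perp$ at the moment $u_i$ appears. Given the past, each coordinate of $\gamma_i$ is a centered Gaussian of variance at most $1/D$. So $\|\gamma_i\|_\infty\le\eta$ for all $i$, except with the stated probability.

Write $y=\sum_i\alpha_iu_i$ using the vectors available when $y$ is queried. For $\lambda$ as in the statement, $\langle y,G\lambda\rangle=\sum_i\alpha_i\langle\gamma_i,\lambda\rangle$. The claim follows from $\sum_i|\alpha_i|\le\sqrt k\|y\|$. ∎

### B. Convergence Analysis of FedPace

*Proof of Theorem 1.* Smoothness gives

$$F(w^{i+1})\le F(w^i)-\frac{\|\nabla F(w^i)\|^2}{2L}+\frac{\|\bar g^i-\nabla F(w^i)\|^2}{2L}.$$

The schedule does not depend on sample values, and each sample is used once. Hence $\mathbb E\|\bar g^i-\nabla F(w^i)\|^2\le\sigma^2/B+\zeta^2$. Summing over $i$ proves the accuracy bound.

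For the latency, put $T=R\theta=T(R,B)$. By (2), (3) and (6), we have $1\le k_n\le s_n(\tau_n)$. Thus $k_nt_n\le\tau_n$, and a ready device processes a packet within time $2\tau_n$. A device that is not always ready has $k_na_n>\tau_n$, and hence $k_n\le m_n$.

Call a device *short* while it is neither ready nor processing a packet. We claim that

$$\text{a device that has been short for total time more than $T$ has used at least $s_n(T)/2$ samples.}\tag{7}$$

A short device is collecting. Consider a moment when it is short and has accumulated time at least $T$ in that state. It has obtained at least $m_n+\lfloor T/a_n\rfloor\ge s_n(T)$ samples. It holds fewer than $k_n$ of them, and it has used at least $k_n$, since it started ready. This proves (7).

*Relay mode.* A visit takes at most $3c_n$, which is at most $6\theta$ per step. The visits before the last one therefore take at most $6T$. The last takes at most $3T$, since $c_n\le T$. While the server waits, every selected device is short. If the waiting time exceeded $T$, then (5) and (7) would show that $2RB$ samples had been used. So the run ends by time $10T$.

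*Pool mode.* We have $c_n\le2P\theta k_n/B$. This is clear if $k_n=B$, and otherwise follows from $k_n\ge s_n(\theta)/2$ and (2). A batch has fewer than $2B$ samples, so the uploads of one round have total duration at most $4P\theta$. Starting each as soon as one of the $P$ channels is free completes them within $4\theta+\max_nc_n\le5\theta$. With $2\theta$ for processing, they fit in the round.

Suppose the run has not ended after $4R$ rounds. Then more than $3R$ rounds made no step, and in those rounds every ready device was called. We show that each selected device has used at least $s_n(T)/2$ samples.

- If it was called at least $R$ times, then $k_n<B$, since otherwise every call would complete a batch. So it used at least $Rs_n(\theta)/2\ge s_n(T)/2$ samples.
- Otherwise it was ready at the start of fewer than $R$ of those rounds, and it turned from short to ready fewer than $R$ times. It was thus short throughout more than $R$ rounds, and (7) applies.

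By (5), at least $2RB$ samples have been used. But at most $R$ batches were begun, each with fewer than $2B$ samples. This contradiction shows that the run ends by time $28T$. ∎

### C. A Step by Step Construction of the Hard Instance

Fix the data of Theorem 2. Evaluations unfinished at time $T$ cannot affect the output, so we ignore them. At most $Q$ evaluations remain. Set

$$J=40R,\qquad W=18B\ln(3Q),\qquad r=230,\qquad M=32r^2W,$$

$$\nu=J^{-1/2},\qquad\delta=\frac{\nu}{8Q},\qquad U=100JQ^2 .$$

**Samples and marks.** On every device, a sample $z=(i,\xi)$ consists of a uniform *identifier* $i\in[U]=\{1,\dots,U\}$ and an independent uniform sign $\xi\in\{\pm1\}$. A *mark* is a triple $\mu=(i,\Gamma,p)$ with $i\in[U]$, $\Gamma\subseteq[U]$, $|\Gamma|\le Q$ and $p\in\{0,\dots,J\}$.

Let $\mathcal I$ consist of the index $0$, the identifiers and the marks, so that $\ln|\mathcal I|=O(Q\ln U)$. Write $e_0,e_i,e_\mu$ for the corresponding unit vectors of $\mathbb R^{\mathcal I}$.

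Draw independent matrices $G_1,\dots,G_J\in\mathbb R^{D\times\mathcal I}$ with independent $\mathcal N(0,1/D)$ entries. Call them *regular* if every column has squared norm in $[0.99,1.01]$ and, in each $G_j$, the submatrix of identifier columns has squared operator norm at most $2$. By standard Gaussian concentration, this has probability at least $0.9$ once $D$ is a large enough multiple of $U+\ln(J|\mathcal I|)$.

**The loss.** Write $w=(w_1,\dots,w_J)$ with $w_j\in\mathbb R^D$, so $d=JD$. Let $\phi(y)=y/\sqrt{1+\|y\|^2/r^2}$, which has norm at most $r$. Define

$$x_j(w)=\langle\phi(w_j),G_je_0\rangle,\qquad F(w)=H(x(w))+\tfrac1{10}\|w\|^2 .$$

The *depth* of $w$ is $p(w)=\operatorname{prog}_{1/2}(x(w))$.

**The trace.** A mark $\mu$ is *detected* at $w$ if $|\langle\phi(w_j),G_je_\mu\rangle|\ge\delta$ for some $j$. Take the union of $\Gamma\cup\{i\}$ over all detected marks $(i,\Gamma,p)$. The *trace* $\Gamma(w)$ is this union if it has at most $Q$ elements, and is empty otherwise.

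**The stochastic gradient.** An evaluation of $(i,\xi)$ at $w$ has the mark $\mu=(i,\Gamma(w),p(w))$. It is *accepted* if $i\notin\Gamma(w)$. Put

$$\kappa=\frac{\mathbb 1[i\notin\Gamma(w)]}{1-|\Gamma(w)|/U},\qquad h_j=e_0+\xi\Big(\nu e_\mu+\sqrt M\,\mathbb 1[j=p(w)+1]\,e_i\Big).\tag{8}$$

Block $j$ of the answer is

$$g_j(w;z)=\tfrac15w_j+\kappa\,\partial_jH(x(w))\,\phi'(w_j)\,G_jh_j .\tag{9}$$

Replacing $\kappa h_j$ by $e_0$ in (9) gives the true gradient. The large noise term in (8) forces a protocol to combine many samples to gain one level of depth. The small term is the watermark, which records the sample and the trace of the query.

**Lemma 3** (Admissibility). *There are absolute constants $C_1,C_2$ such that, for regular matrices, $F$ is $C_1$-smooth, $F(0)-\inf F\le12J$, and $g$ is unbiased with variance at most $C_2M$. Moreover, $\|\nabla F(w)\|\ge1/3$ whenever $p(w)<J$.*

*Proof.* With $\omega=\sqrt{1+\|y\|^2/r^2}$, the Jacobian of $\phi$ is $\phi'(y)=(I-\phi(y)\phi(y)^\top/r^2)/\omega$. It has norm at most $1$, and its Lipschitz constant is bounded by an absolute constant. The Hessian of $H(x(w))$ is the sum of $x'(w)^\top\nabla^2H\,x'(w)$ and a block diagonal matrix with blocks $\partial_jH\,\nabla^2x_j$. Since the $x_j$ depend on disjoint blocks, Lemma 1 bounds both terms by absolute constants. It also bounds $F(0)-\inf F$.

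Unbiasedness follows from $\mathbb E\kappa=1$ and the independent sign $\xi$. We have $\kappa\le2$ and $\operatorname{Var}\kappa\le2Q/U\le1/J$. The variance is therefore at most an absolute constant times $J\operatorname{Var}\kappa+J\nu^2+M=O(M)$.

Finally, let $p(w)<J$, $j=\operatorname{prog}_1(x(w))+1$ and $v=G_je_0$. Then $j\le J$, $|x_j|\le1$ and $1<|\partial_jH|\le23$. If $\|w_j\|\le r$, then $\omega\le\sqrt2$ and

$$|\langle v,\nabla_jF(w)\rangle|\ge\frac{\|v\|^2-r^{-2}}{\sqrt2}-\frac{\sqrt2}{5}>0.41 .$$

If $\|w_j\|>r$, then $\|\nabla_jF(w)\|\ge r/5-23\|v\|>1$. ∎

### D. Tracing the Samples behind a Model

A *query* is an evaluation or the server's output. Its time and view are those at its start, and its depth and trace are those of its model.

An evaluation can be simulated in the sense of Lemma 2. The left queries $\phi(w_j)$, one to each $G_j$, determine $x(w)$, the depth, the trace and $\kappa$. If the evaluation is accepted, we then make the right query $h_j$ to $G_j$ for each $j\le\min\{p(w)+1,J\}$. By Lemma 1, these answers determine (9).

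Call a run *good* if it has the following two properties.

- (G1) Distinct evaluated samples have distinct identifiers.
- (G2) Take any query with model $w$, any $j$, and any $\lambda$ orthogonal to the right queries made to $G_j$ by the evaluations in its view. Then $|\langle\phi(w_j),G_j\lambda\rangle|\le\delta\|\lambda\|_1/2$.

**Lemma 4** (Good runs). *For a sufficiently large $D$, polynomial in $Q,R,N$, the run of any protocol is good with probability at least $0.9$.*

*Proof.* A sample is independent of everything that precedes its first evaluation. So (G1) fails with probability at most $Q^2/U\le0.01$.

For (G2), fix a party, either a device or the server, and simulate only its view. Simulate the party's own evaluations as they occur. When another device's upload completes, replay that device up to the start of the upload. The replay needs only that device's finished evaluations and earlier views of the server, which are already available. For the server, add left queries at the output.

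Whenever this party makes a query, the preceding right queries are exactly those of the evaluations in its view. Fix $j$, and condition on the coins, the samples and the other matrices. Apply Lemma 2 to $G_j$ with $k=Q+1$ and $\eta=\delta/(2r\sqrt{Q+1})$. A union bound over the $N+1$ parties and $J$ matrices bounds the failure probability by

$$2(N+1)J(Q+1)|\mathcal I|e^{-D\eta^2/2}.$$

This is below $0.01$ for polynomial $D$. ∎

Call an evaluation $q'$ a *parent* of a query $q$ if $q'$ is accepted, lies in the view of $q$, and has its mark detected at the model of $q$.

**Lemma 5** (Many parents). *Consider a good run with regular matrices.*

1. *Along any sequence of queries in which each is followed by one of its parents, all evaluations use distinct samples.*
2. *A query of depth $j\ge1$ has either a parent of depth at least $j$, or at least $W$ parents of depth $j-1$ that use distinct samples.*

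*Proof.* Suppose a mark $\mu$ belongs to no accepted evaluation in the view of a query. Then (G2) with $\lambda=e_\mu$ shows that $\mu$ is not detected there. By induction on time, the union defining a trace contains only identifiers of evaluated samples. It has at most $Q$ elements, so it is never replaced by the empty set.

Hence, if $q'$ is a parent of $q$ and has identifier $i'$, then

$$\Gamma(q)\supseteq\Gamma(q')\cup\{i'\},\qquad i'\notin\Gamma(q').$$

The trace of an accepted evaluation thus contains the identifiers of all its ancestors and excludes its own. This proves part 1 for every sequence that starts at the output or at an accepted evaluation, which is how part 1 is to be read and used.

For part 2, let $w$ be the model of the query. Let $\mathcal M$ be the set of marks of the accepted evaluations in its view that have depth at least $j-1$. By (G1), each evaluated identifier $i$ has a single sign $\xi_i$. We write $\xi_\mu$ for the sign of the identifier in $\mu$. By (8), each $\mu\in\mathcal M$ corresponds to one right query vector for $G_j$, and the view contributes no others.

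Suppose there is no parent of depth at least $j$. Let $Z$ be the set of identifiers of the parents of depth $j-1$. Obtain $\mathcal M'$ from $\mathcal M$ by deleting the marks that have depth $j-1$ and identifier in $Z$. No mark in $\mathcal M'$ is detected at $w$, and $|Z|+|\mathcal M'|\le Q$. Consider

$$\lambda=e_0-\frac1{\sqrt M}\sum_{i\in Z}\xi_ie_i-\frac1\nu\sum_{\mu\in\mathcal M'}\xi_\mu e_\mu .$$

Its inner product with each of these right queries is $1-1=0$. The $-1$ comes from the first sum for a deleted mark, and from the second sum for a mark in $\mathcal M'$. Also $\|\lambda\|_1\le2Q/\nu$. Therefore (G2), Cauchy–Schwarz and regularity give

$$\frac12<|x_j(w)|\le\frac1{\sqrt M}\sum_{i\in Z}|\langle\phi(w_j),G_je_i\rangle|+\frac{Q\delta}{\nu}+\frac{Q\delta}{\nu}\le r\sqrt{\frac{2|Z|}{M}}+\frac14 .$$

It follows that $|Z|\ge M/(32r^2)=W$. ∎

### E. Latency Analysis of Arbitrary Protocols

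**Lemma 6** (No deep output). *In a good run with regular matrices, the output has depth less than $J$.*

*Proof.* Let $\theta=T/R$, and let eligibility refer to this pace. Since $T<T(R,B)$,

$$\sum_{n\text{ eligible}}s_n(T)<8RB.\tag{10}$$

For every query of depth $j\ge1$ with no parent of depth at least $j$, fix a set of at least $W$ parents as in Lemma 5. Call them its *witnesses*.

*Step 1: coloring.* With the run fixed, form the following family of sets of samples:

- for each query, the samples of its witnesses on eligible devices;
- for each query, the samples of its witnesses on its own device;
- for each block of consecutive evaluations of one device, the samples they use;
- the set of all samples evaluated by eligible devices.

The family has at most $4Q^2$ members. Color each evaluated sample red independently with probability $1/B$. A member $X$ with $|X|\ge W/3$ has no red sample, or more than $2|X|/B$ of them, with probability at most $2e^{-|X|/(3B)}\le2/(9Q^2)$. So we can fix a coloring such that

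$$\text{every member $X$ with $|X|\ge W/3$ has between $1$ and $2|X|/B$ red samples.}\tag{11}$$

The coloring is chosen after the run, so the protocol cannot exploit it.

*Step 2: recent witnesses.* A witness is *recent* if it starts less than $\theta$ before its query. Let $n$ be an ineligible device, other than the query's own, that has a recent witness. That evaluation and a subsequent upload both fit in the window of length $\theta$ before the query. So $t_n+c_n\le\theta$, and the failure of (2) gives $s_n(\theta)<Bc_n/(P\theta)$. The uploads inside the window have total duration at most $P\theta$. Hence all such devices together have fewer than $2B<W/3$ recent witnesses.

Now suppose the query's own device is ineligible, has a recent witness, and has $c_n\le\theta$. Then $t_n\le\theta$, and the failure of (2) gives $s_n(\theta)<B$. It too has fewer than $2B$ recent witnesses.

*Step 3: a walk back in time.* Suppose the output has depth $J$. Start there and move from query to parent until the depth is $0$. If the current query has a parent of at least its own depth, move to that parent. Otherwise make a *descent* by the first rule that applies.

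- (a) If some witness is not recent, move to it.
- (b) If at least $W/3$ witnesses are on eligible devices, move to one of them with a red sample.
- (c) Otherwise, by Step 2, the query's own device is ineligible, has $c_n>\theta$, and has at least $W/3$ witnesses. Move to one of them with a red sample.

The red samples exist by (11). Time decreases with every move, so the walk ends. Only descents reduce the depth, each by one, so there are at least $J$ descents. By Lemma 5, all samples on the walk are distinct.

*Step 4: counting descents.* Each descent of type (a) goes back at least $\theta$ in time. There are at most $R$ of them.

By (10), eligible devices evaluate fewer than $16RB$ distinct samples. If type (b) occurs, this set has at least $W/3$ elements, and (11) gives it at most $32R$ red samples. So there are at most $32R$ descents of type (b).

For type (c), divide the evaluations on the walk into maximal stretches on a single device. Suppose a stretch on device $n$ starts at time $\alpha$ and ends at time $\beta$. The next later query on the walk belongs to another party and has the last evaluation of the stretch in its view. It therefore starts no earlier than $\beta+c_n$. So the intervals $[\alpha,\beta+c_n]$ lie in $[0,T]$ and have disjoint interiors. In particular, $c_n\le R\theta$.

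Consider a stretch that contains a descent of type (c). The failure of (3) gives $s_n(c_n)/c_n<B/\theta$. Let $X$ be the set of samples that device $n$ evaluates inside $[\alpha-\theta,\beta]$. It contains the samples of that descent's witnesses on device $n$, so $|X|\ge W/3$. Since $\theta<c_n$,

$$|X|\le2s_n(\beta-\alpha+c_n)<\frac{2B(\beta-\alpha+c_n)}{\theta}.$$

By (11), the stretch contains at most $4(\beta-\alpha+c_n)/\theta$ descents of type (c). Summing over stretches gives at most $4T/\theta=4R$.

The walk thus has at most $37R<J$ descents, a contradiction. ∎

*Proof of Theorem 2.* Rescale the instance to $(C_1\alpha^2/L)F(Lw/(C_1\alpha))$, with stochastic gradient $\alpha g(Lw/(C_1\alpha);z)$, where

$$\alpha^2=\min\Big\{\frac{L\Delta}{12C_1J},\ \frac{\sigma^2}{C_2M}\Big\}.$$

For regular matrices, Lemma 3 gives Assumptions 1–3 with $\zeta=0$. A protocol for the rescaled instance is a protocol for the original one with the same timing.

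The matrices are regular with probability at least $0.9$, and the run is good with probability at least $0.9$. So some regular choice of matrices makes the run good with probability at least $1/2$. On that event, Lemmas 6 and 3 show that the rescaled gradient at the output has norm at least $\alpha/3$. Since $J=40R$ and $M=O(B\ln Q)$, the bound follows.

If $a_n\le t_n$ for all $n$, take $W=12B$ instead. Lemmas 3–5 are unchanged, and now $s_n(x)=x/t_n$. Consider the recent witnesses of a query on the walk.

- Eligible devices have fewer than $8B$ of them, by (10).
- Ineligible devices other than the query's own have fewer than $2B$, by Step 2.
- The query's own device, if ineligible, has fewer than $B$. Indeed, it has $c_n\le R\theta$, so the failure of (3) gives $\theta/t_n<B$.

Thus rule (a) always applies, there are at most $R<J$ descents, and no coloring is needed. ∎

### F. Realization by Per-Sample Losses

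*Proof of Proposition 1.* Take the hard instance $(F,g)$. Let $\chi$ be a smooth radial bump, with a profile independent of $d$, that equals $1$ at the origin and vanishes outside the ball of radius $1/3$. Define

$$f(w;z)=F(w)+\sum_{y\in\rho\mathbb Z^d}\chi\Big(\frac{w-y}{\rho}\Big)\big\langle g(y;z)-\nabla F(y),\,w-y\big\rangle .$$

The summands have disjoint supports and mean zero, so $\mathbb Ef(w;z)=F(w)$. The gradient of the summand at $y$ has norm at most an absolute constant times $\|g(y;z)-\nabla F(y)\|$. The variance therefore grows by at most an absolute factor, which we absorb by building $(F,g)$ with a smaller $\sigma$.

At a lattice point, $\nabla f(y;z)=g(y;z)$ and $f(y;z)=F(y)$. The value $F(y)$ is determined by $y$ and the left queries already made in the simulation. So Lemmas 4–6 apply unchanged. ∎

## Appendix C: Related Work

**FL with optimal latency.** The closest results are those of Tyurin and Richtárik for heterogeneous computing times [4] and, up to a logarithm, heterogeneous communication times [5]. Later work treats compression [9] and arbitrary data heterogeneity [10]. Pool mode is minibatch SGD on selected devices, as in [4]. The alternative between pooled batches and one device working alone appears in [5], [11]. All of these works draw a fresh sample for every gradient, which is the case $a_n=0$ of (4). To our knowledge, Theorem 2 is the first matching latency bound with finite, reusable data and bounded buffers.

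**FL with overlapping and limited memory.** DGA [2], FedEx [1] and LOSCAR-SGD [12] analyze particular overlapping protocols. Wang et al. [13] trade stored samples for communication rounds in least squares, and they mention the sequential pass that underlies relay mode. Zhao and Liang [14] optimize the admission and retention of streaming samples. These works give upper bounds for specific methods.

**Lower bounds and sample reuse.** The chain function and the map $\phi$ come from Carmon et al. [7], and concentrating noise on the next undiscovered direction comes from [6]. The principle that an accurate estimate must correlate with the noise of its samples is the basis of fingerprinting and tracing [15], [16]. Silencing the identified samples follows the attacks on adaptive data analysis in [15]. Amir et al. [17] show how full-batch methods overfit, and Foster et al. [18] separate sample complexity from oracle complexity, both for convex problems. What we add is a watermark that is inherited through other samples and devices, together with the coloring argument that turns this inheritance into a bound on wall-clock time.
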